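# Linear or Square Root: Focused Crawling on Branching Webs with Hidden Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

A focused crawler does not see whether a page is relevant. It sees features, or the verdict of a classifier. We ask how many truly relevant pages it can collect in $T$ fetches from one seed. We model the web as a regular tree with finitely many hidden page types and identifiable features. The topic is an irreducible supercritical branching process that cannot be re-entered once it is left. We prove that the optimal expected harvest is either $\Theta(T)$ or $O(\sqrt T)$, and that it is linear exactly when the topic is statistically detectable.

For two page types with conditionally independent features, we prove more. The optimal harvest is $T^{1-1/\kappa+o(1)}$, where $\kappa\in(1,2]\cup\{\infty\}$ is given by a fractional-moment condition. Seeing the features of the entire web does not improve this exponent. The number of labels needed for a positive harvest rate is either zero or linear in $T$. On detectable webs, a single crawler with no labels and no classifier asymptotically attains the optimal harvest rate. The same criterion separates positive from vanishing harvest rates on finite random webs with cycles, when the topic is rare and $T\log T$ is small compared with its size.

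## 1. Introduction

A focused crawler (Chakrabarti et al., 1999) starts from a relevant seed and follows links, trying to spend its fetches on one topic. Its success is measured by the *harvest rate*, the fraction of fetched pages that are relevant. Relevance is judged by a classifier, so the crawler can mistake a run of false positives for the topic and drift away.

Kontogiannis et al. (2021) bring this issue into focus. Their reinforcement learning crawler, TRES, starts from a single seed, uses no search engine, and takes its reward from a trained classifier. In one of their ablations, replacing a classifier with macro F-score 90.8 by one with 83.9 lowers the harvest rate from 42.87% to 4.4%. They close by asking how small the classifier's labeled data set can be made. Their analysis compares sampled actions with the maximizer of an estimated Q-function, and does not bound the true harvest.

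This leaves three questions. How good must the features be for focused crawling to work at all? What can be collected when they are not good enough? How many labels are needed? We answer them in a branching model with hidden relevance. Our contributions are the following.

- **A gap theorem.** On hidden Markov webs, which allow hubs, competing topics and correlated classifier errors, the optimal harvest is $\Theta(T)$ or $O(\sqrt T)$ (Theorem 1). This needs an identifiability condition, Assumption 1.
- **The exact exponent.** On two-type webs we determine the growth exponent of the optimal harvest for all parameter values, including critical ones (Theorem 2). We also give a closed-form test for linear harvest that is tight within a factor $e$ (Theorem 3).
- **Zero or linearly many labels.** On two-type webs, either a positive harvest rate needs $\Omega(T)$ labels, or the optimal rate is attained asymptotically with none (Theorem 4).
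- **Cycles.** The two-type criterion also decides whether the harvest rate vanishes on a finite random web, for rare topics and budgets somewhat below the size of the topic (Theorem 5).

Section 2 defines the model and states the results on the harvest. Section 3 treats labels, cycles and state features. Section 4 discusses related work and Section 5 concludes. The longer proofs are in Appendix A.

## 2. Problem and Method Overview

### 2.1 Problem Definition

Pages are the vertices of an infinite rooted tree with out-degree $D\ge2$. Page $v$ has a hidden *type* $\sigma_v$ and a *signal* $Y_v$, both from finite sets. The signal is everything the crawler reads on the page, including anchor texts.

**Definition 1 (Hidden Markov web).** The web is generated from the root down. Each page independently draws its signal and its children's types from a joint law that depends only on its own type. The types are split into nonempty sets of *topic* types $\mathcal T$ and *background* types $\mathcal B$, subject to three conditions.

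1. Background pages have only background children.
2. The mean offspring matrix restricted to $\mathcal T$ is irreducible, with spectral radius $m>1$.
3. The root, or *seed*, has a fixed type $o$ in a set $\mathcal R\subseteq\mathcal T$ of *relevant* types.

The types in $\mathcal T\setminus\mathcal R$ are hubs and tunnels, which are irrelevant but lead to relevant pages. Condition 1 idealizes a rare topic. Section 3.2 relaxes it for two-type webs.

**Assumption 1 (Identifiability).** There are $\Delta>0$ and a function $f$ of the signal, with $|f|\le1$, whose mean is $0$ on each background type, nonnegative on each topic type, and at least $\Delta$ on each relevant type.

This holds if the signal laws of the types are linearly independent. It also holds if all relevant types share one signal law and all other types share another.

A *crawler* fetches the seed $v_1$ and then pages $v_2,v_3,\dots$ from the *frontier*, the set of unfetched children of fetched pages. It may use the signals it has seen and private coins. Unless stated otherwise, it knows the law of the web. Let $N_T$ be the number of relevant pages among $v_1,\dots,v_T$, and let
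$$H(T)=\max_{\text{crawlers}}\mathbb E N_T .$$

Write $\mathbb P_i$ for the law of a web whose root has type $i$. Let $\mathcal S$ be the event that there are infinitely many topic pages, and put $q=\min_{i\in\mathcal T}\mathbb P_i(\mathcal S)>0$. On $\mathcal S$, the number of topic pages at depth $d$ tends to infinity (Athreya and Ney, 1972).

**Definition 2 (Detectability).** Let $P$ be the law of all the signals under $\mathbb P_o$. Let $Q$ be the average of their laws under $\mathbb P_i$, $i\in\mathcal B$. The web is *detectable* if $P$ is not absolutely continuous with respect to $Q$.

**Definition 3 (Two-type web).** Pages are relevant or irrelevant. Each child of a relevant page is independently relevant with probability $p\in(1/D,1)$, so $m=pD$. Children of irrelevant pages are irrelevant. Given the types, signals are independent, with law $\mu_1$ on relevant pages and $\mu_0\ne\mu_1$ on irrelevant ones. The law $\mu_0$ has full support.

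On a two-type web, let $\Delta=\mu_1(A)-\mu_0(A)$ be the total variation distance, attained by a set $A$. Then Assumption 1 holds with $f=\mathbf 1_A-\mu_0(A)$.

Constants may depend on the law of the web, but never on $T$.

### 2.2 Block Crawlers

A *block rule* is given a frontier page, its *root*. It makes a bounded number of fetches in the root's subtree, starting with the root. It then returns some frontier pages of that subtree, its *exits*.

> **Algorithm 1: Block crawler**
> 1. Put the seed in a first-in-first-out queue.
> 2. Remove the first page, apply the block rule to it, and append the exits.
> 3. If the queue is empty, refill it with the whole frontier. Go to step 2.

This takes bounded amortized work per fetch and never re-scores the frontier. The seed forms generation $0$, and the exits of generation $r$ form generation $r+1$. Given its type, the subtree of a root is independent of the past. So the generations, ignoring refills, form a branching process.

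**Lemma 1 (Amplification).** Suppose a root of type $o$ has on average $g>1$ exits of type $o$. Suppose generation $r\ge1$ has expected size $O(r\nu^r)$, where $\nu\ge g$. Then for every $\beta<\log g/\log\nu$ there is $c>0$ such that $\mathbb P(N_T\ge T^\beta)\ge c$ for all large $T$.

*Proof.* The roots of type $o$ contain a Galton–Watson process with mean $g$ and bounded offspring. By the Paley–Zygmund inequality, generation $r$ has at least $g^r/2$ of them with probability at least some $2c>0$. By Markov's inequality, generations $0,\dots,r$ cost more than $Cr^2\nu^r$ fetches with probability at most $c$, for a suitable $C$. Take the largest $r$ with $Cr^2\nu^r\le T$. ∎

The next lemma turns detectability into a finite test. Its false-positive probability must be small even after multiplication by the number of exits.

**Lemma 2 (Reliable tests).** Suppose the web is detectable and $\delta\in(0,1)$. There are arbitrarily large $k$, and events $E$ determined by the signals at depths below $k$, such that
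$$\mathbb P_i(E)\le\delta D^{-k}\quad(i\in\mathcal B),\qquad \mathbb P_i(E\,\triangle\,\mathcal S)\le\delta\quad(i\in\mathcal T).$$

### 2.3 The Harvest Gap

**Theorem 1.** For every hidden Markov web satisfying Assumption 1, there is $\alpha\in(0,\tfrac12]\cup\{1\}$ such that
$$H(T)=T^{\alpha+o(1)}\qquad\text{and}\qquad H(T)=O(T^\alpha).$$
For each $\beta<\alpha$, some block crawler has $\mathbb EN_T=\Omega(T^\beta)$. Moreover:

(a) If the web is detectable, then $\alpha=1$, and a block crawler has $\liminf N_T/T\ge c>0$ almost surely on $\mathcal S$.

(b) Otherwise $\alpha\le\frac12$, and every crawler has $N_T/\sqrt T\to0$ in probability.

*Proof.* **Step 1: detectable webs.** Let $\delta\le q/4$ and $u=\lceil16/q\rceil$. Take $(k,E)$ from Lemma 2, with $k\ge|\mathcal T|$ so large that
$$\mathbb P_i(E\text{ holds and depth }k\text{ has at least }u\text{ topic pages})\ge q/2\qquad(i\in\mathcal T).\tag{1}$$
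The *testing rule* fetches the $k$ levels starting at its root. If $E$ holds there, it returns all $D^k$ pages of the next level. Otherwise it returns nothing.

By (1), the topic roots dominate a supercritical Galton–Watson process. On $\mathcal S$, every refill contains a topic page, so with probability bounded below it is the last refill. Hence there are almost surely finitely many refills on $\mathcal S$.

Let $R_n$ and $B_n$ count the topic and background roots among the first $n$. All but finitely many roots are exits of earlier ones, and a background root has on average at most $\delta$ exits. The martingale strong law gives $B_n\le D^kR_n+\delta B_n+o(n)$, and so
$$B_n\le2D^kR_n+o(n).\tag{2}$$
A positive fraction of the roots are therefore topic pages. By irreducibility, the block of each one contains a relevant page with probability bounded below. A block costs at most $D^k$ fetches, so the harvest rate is bounded below by a positive constant.

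**Step 2: undetectable webs.** Fix a crawler and condition on its coins. Let $\pi_t$ be the probability under $\mathbb P_o$ that $v_t$ is relevant, given the first $t-1$ signals. Set $\pi_t=0$ on impossible histories. Define the following functions of the signals:
$$V_T=\sum_{t\le T}\pi_t^2,\qquad M_T=\sum_{t\le T}\pi_tf(Y_{v_t}).$$
Under $Q$, $M_T$ is a martingale with conditional variances at most $\pi_t^2$. So $M_T/V_T\to0$ almost surely on $\{V_\infty=\infty\}$.

Under $P$, the $t$-th increment has conditional mean at least $\Delta\pi_t^2$. So $\liminf M_T/V_T\ge\Delta$ almost surely on the same event. Since $P\ll Q$, these two statements force $P(V_\infty=\infty)=0$.

The quantity $V_t$ is known before the $t$-th fetch. Hence for every $x$,
$$\mathbb E\big[N_T\mathbf 1\{V_\infty\le x\}\big]\le\mathbb E\sum_{t\le T}\pi_t\mathbf 1\{V_t\le x\}.$$
The last sum is at most $\sqrt{xT}$. It is also $o(\sqrt T)$ on every path, because its terms are square-summable. Apply dominated convergence and then let $x\to\infty$. This gives $N_T/\sqrt T\to0$ in probability.

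**Step 3: the exponent.** Let $w$ be the positive right eigenvector of the topic mean matrix, extended by zero on $\mathcal B$. Fetching $v$ changes the total $w$-weight of the frontier by $(m-1)w(\sigma_v)$ in conditional expectation. So an optimal $T$-fetch crawler leaves $\Omega(H(T))$ topic pages in its frontier on average. That frontier has at most $DT$ pages.

Turn this crawler into a block rule. After its $T$ fetches, start at each frontier page and walk down a uniformly random number $j\in\{0,\dots,|\mathcal T|-1\}$ of random links. Return the endpoints as exits. By irreducibility, this rule has $g\ge c_0H(T)$ for some $c_0\in(0,1]$ independent of $T$. Generation $r$ has at most $(DT)^r$ roots. Define
$$\alpha=\sup_T\frac{\log(c_0H(T))}{\log(DT)} .$$
Then $\alpha\le1$, and $\alpha>0$ because breadth-first search shows $H(T)\to\infty$. By definition, $H(T)\le(DT)^\alpha/c_0$.

For each $\beta<\alpha$, Lemma 1 gives a block crawler with $\mathbb P(N_T\ge T^\beta)\ge c$ for all large $T$. This proves $H(T)=T^{\alpha+o(1)}$. Step 1 gives $\alpha=1$ on detectable webs, and Step 2 gives $\alpha\le\frac12$ on the others. ∎

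Assumption 1 cannot simply be dropped. If $\mu_0=\mu_1$ were allowed in Definition 3, breadth-first search would be optimal. Its exponent $\log m/\log D$ can be any number in $(0,1)$.

### 2.4 Further Mathematical Analysis

From here on the web has two types. In this subsection, expectations are under $Q$, where the signals are i.i.d. with law $\mu_0$.

Let $L=\mu_1(Y)/\mu_0(Y)$. The likelihood ratio of $P$ to $Q$ on the first $n$ levels is a martingale $Z^{(n)}$ with
$$Z^{(0)}=1,\qquad Z^{(n+1)}=L\prod_{i=1}^D\big(1-p+pZ^{(n)}_i\big).\tag{3}$$
Here the $Z^{(n)}_i$ are copies of $Z^{(n)}$, independent of each other and of $L$. For $s\ge1$ define
$$\psi_n(s)=Dp^s\,\mathbb E[L^s]\,\Big(\mathbb E\big(1-p+pZ^{(n)}\big)^s\Big)^{D-1}.$$
Each $\psi_n$ is smooth and log-convex, and $\psi_n(s)$ is nondecreasing in $n$ by Jensen's inequality. Put
$$\psi=\lim_n\psi_n,\qquad \kappa=\inf\{s\ge1:\psi(s)\le1\},$$
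with $\inf\emptyset=\infty$. The function $\psi$ is lower semicontinuous and $\psi(1)=m$. So $\kappa>1$, and $\psi(\kappa)\le1$ whenever $\kappa$ is finite.

**Theorem 2 (Exact exponent).** On every two-type web,
$$\alpha=1-1/\kappa .$$
Consequently $\kappa\in(1,2]\cup\{\infty\}$, and the web is detectable if and only if $\kappa=\infty$.

If $\kappa<\infty$, consider any rule that sees the signals of all pages and selects $T$ pages anywhere in the web. Its expected number of relevant pages is $O\big(T^{1-1/\kappa}(\log T)^{1/\kappa}\big)$.

So, in this model, a complete index of the web does not improve the exponent. The next theorem gives criteria in closed form. Let
$$\Lambda=\min_{1\le s\le2}\;Dp^s\sum_y\mu_1(y)^s\mu_0(y)^{1-s}.$$

**Theorem 3 (Explicit criteria).** For two-type webs the following hold.

(a) If $\Lambda>1$, the web is detectable. This is always the case when $Dp^2\ge1$.

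(b) If $\Lambda\le1/e$, the web is undetectable.

(c) Fix $\mu_0,\mu_1$ and $\lambda\in(0,1)$. Let $p=\sqrt{\lambda/D}$ and $c_2=\mathbb EL^2$. If $\lambda c_2\le e^{\lambda-1}$, the web is undetectable for every $D>1/\lambda$. Otherwise it is detectable for all large $D$.

In the setting of (c), $\Lambda=\lambda c_2$ for large $D$. Letting $\lambda$ approach $1$ or $0$ shows that neither constant in (a) and (b) can be improved.

The exponent $\frac12$ in Theorem 1 cannot be improved either. Since $\psi(s)\ge Dp^s$, we have $\alpha\ge\log m/\log D$. This tends to $\frac12$ along the undetectable webs in (c).

For example, take $D=10$, $p=0.15$ and a binary classifier with symmetric errors. Accuracy $9/10$ gives a linear harvest. Accuracy $2/3$ limits every crawler to $O(\sqrt T)$ relevant pages in expectation.

## 3. Labels, Cycles and State Features

### 3.1 How Many Labels Are Needed

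A *label* is the answer to an adaptively chosen yes/no question about the hidden types. On an undetectable web, put $K=\mathrm{KL}(P\|Q)$. This is finite, because $dP/dQ\in L^\kappa(Q)$ by Appendix A.2.

**Theorem 4.** For two-type webs the following hold.

(a) On an undetectable web, a crawler that knows the law of the web and uses at most $b$ labels has
$$\mathbb EN_T\le\Delta^{-1}\sqrt{T(K+b\ln2)/2}.$$

(b) There is one crawler, which knows only $D$ and the signal alphabet and uses no labels, such that $\mathbb EN_T=(1-o(1))H(T)$ on every detectable web.

By (a), a positive harvest rate on an undetectable web needs $\Omega(T)$ labels. Conversely, $DT$ labels suffice, since one can label the outlinks of every fetched page. Part (a) is the case of the next lemma with $J=1$ and fair coins as the reference scheme.

**Lemma 3 (Hints).** Suppose a crawler explores $J$ independent copies of an undetectable two-type web. It receives a bounded number of finite-valued hints, each determined by the hidden types, the history and independent randomness.

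Fix a *reference scheme* that draws hints at random using the history alone. Let $I$ be the expectation of $-\ln$ of the probability that this scheme assigns to the hints actually received. Then
$$\mathbb EN_T\le\Delta^{-1}\sqrt{T(JK+I)/2}.$$

*Proof.* Condition on the crawler's coins, and let $F=\sum_{t\le T}f(Y_{v_t})$. Given the types and the history, the next signal has law $\mu_1$ or $\mu_0$ according to its page. Hence $\mathbb EF=\Delta\,\mathbb EN_T$.

Let $P^*$ be the joint law of all signals and hints. Let $Q^*$ be the law with i.i.d. $\mu_0$ signals and reference hints. The chain rule gives $\mathrm{KL}(P^*\|Q^*)\le JK+I$. Hoeffding's lemma gives $\mathbb E_{Q^*}e^{\eta F}\le e^{\eta^2T/8}$. By the Donsker–Varadhan inequality,
$$\eta\Delta\,\mathbb EN_T\le JK+I+\eta^2T/8 .$$
Optimize over $\eta>0$, and average over the coins using Jensen's inequality. ∎

Part (b) rests on the fact that the harvest rate is observable up to a fixed factor. A long crawl with harvest rate $h$ has empirical signal law close to $h\mu_1+(1-h)\mu_0$. This law is at total variation distance $h\Delta$ from $\mu_0$, and $\mu_0$ can be learned by breadth-first search.

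A *plan* consists of a depth $k$, an event $E$ on $k$ levels, and a deterministic crawler $\mathcal A$ with a budget $\tau$. It defines the following block rule. Toss a fair coin. On heads, apply the testing rule with $(k,E)$. On tails, fetch the $k$ levels, run $\mathcal A$ from the root if $E$ holds, and return no exits. Number the plans $1,2,\dots$.

> **Algorithm 2: Label-free crawler**
>
> *Marks.* Independently give each page at depth $d\ge1$ at most one private mark, equal to $i$ with probability $2^{-i}/(d+1)$.
>
> *Threads.* A page with mark $i$ starts a thread, which runs Algorithm 1 from that page with plan $i$ and no refills. After tossing a root's coin, the thread inspects the marks in the $k$ levels starting at the root on heads, or $\max(k,\tau)$ levels on tails. It drops the root if it finds any mark other than its own starting mark.
>
> *Round $t=1,2,\dots$*
> 1. Ensure that the first $\lfloor t^{1/4}\rfloor$ pages in breadth-first order are fetched. The threads they start are *open*.
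> 2. Score each open thread by the total variation distance between its empirical signal law and that of these breadth-first pages. A thread with no fetches scores $0$.
> 3. Advance one unfinished open thread, if there is one, by one fetch. If $t$ is a square, choose one with the fewest fetches. Otherwise choose one with the highest score.
>
> Pages that were already fetched are reused at no cost.

### 3.2 Finite Webs with Cycles

Consider $n$ pages, of which a uniformly random set of $M$ are relevant. The seed is a uniformly random relevant page. Every page has $D$ independent links.

- A link of a relevant page goes to a uniform relevant page with probability $p$, and otherwise to a uniform page.
- A link of an irrelevant page goes to a uniform page.

A fetch reveals a signal, drawn as in Definition 3, and the identities of the link targets. The crawler can now re-enter the topic and can exploit repeated links to the same page.

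**Theorem 5.** Fix $D,p,\mu_0,\mu_1$. Let $T\to\infty$ with $T\log T=o(M)$ and $M=o(n)$. If the corresponding two-type web is detectable, the optimal expected harvest rate on the finite web stays bounded away from zero. Otherwise it is
$$O\!\left(\sqrt{\frac1T+\frac Mn+\frac{T\log T}{M}}\right)=o(1).$$

### 3.3 Path Features Are Not Enough

Han et al. (2018) and TRES build their state features from the path leading to a link. TRES also adds site statistics and learns online. We consider the pure case. A *path rule* is a fixed rule that decides whether to fetch a page from its position and its ancestors' signals alone.

**Proposition 1.** On a two-type web, suppose $Dp^s\,\mathbb E_QL^s<1$ for some $s>1$. A path rule that fetches $T$ pages in expectation collects $O(T^{1-1/s})$ relevant pages in expectation.

*Proof.* Condition on the seed's signal, and let $G_v$ be the event that $v$ is fetched. Let $v$ have depth $d\ge1$ and ancestors $v^1,\dots,v^{d-1}$ below the seed. Its path leaves the topic at the first step with probability $1-p$, so $P(G_v)\ge(1-p)Q(G_v)$. Also,
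$$\mathbb P(G_v,\ v\text{ relevant})=\mathbb E_Q\Big[\mathbf 1_{G_v}\,p^d\prod_{i<d}L(Y_{v^i})\Big].$$
Sum over $v$ and apply Hölder's inequality. The sum $\sum_dD^dp^{ds}(\mathbb E_QL^s)^{d-1}$ that appears is finite. Finally, average over the seed's signal using Jensen's inequality. ∎

Suppose $Dp^2\ge1$ and $p\max L<1$. Then every path rule has a sublinear harvest, while the testing rule has a linear one. The evidence it needs lies in the branches beside the path.

## 4. Related Work

Reinforcement learning was applied to focused crawling by Rennie and McCallum (1999), and later by Han et al. (2018) and Kontogiannis et al. (2021). Gouriten et al. (2014) show that the offline problem is NP-hard. With observed types and discounted rewards, crawling a tree is a branching bandit (Weiss, 1988), for which Choo et al. (2025) compute optimal indices. Those results rely on a fetch revealing the state of the page. Here it stays hidden, and the question is how the optimal value grows with the budget.

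The closest probabilistic work concerns a single path planted in a noisy tree (Arias-Castro et al., 2008; Berger and Peres, 2013; Lev et al., 2015). These papers find detection thresholds when all signals are observed, and we take from them the definition of detectability through absolute continuity. Budgeted search for a single target appears in sequential decoding (Jacobs and Berlekamp, 1967) and in search with permanently noisy advice (Boczkowski et al., 2016). In our problem the target set branches and the objective is its yield per fetch. We are not aware of earlier versions of the harvest gap, the harvest exponent or the label dichotomy.

Theorem 3(c) is the analogue of the belief propagation thresholds for one hidden community. These are $1/e$ without side information (Montanari, 2015; Hajek et al., 2018) and $1/(c_2e)$ with it (Saad and Nosratinia, 2018). Our second-moment recursion follows theirs.

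Several other tools are borrowed. Square-summability as a consequence of absolute continuity goes back to Kakutani (1948), and a related square-root law governs covert communication (Bash et al., 2013). Recursion (3) has the form of a hierarchical pinning model with site disorder (Lacoin, 2010). The change of measure in Appendix A.2 is the many-to-one formula for branching random walks (Shi, 2015).

## 5. Conclusion

On identifiable hidden Markov webs, a focused crawler can either sustain a positive harvest rate or collect only $O(\sqrt T)$ relevant pages. On two-type webs, we determined the exponent exactly and showed that the number of labels needed is zero or linear.

These results are asymptotic. The constants in the linear regime can be very small, and we give no convergence rate for Algorithm 2. That algorithm also uses the fact that the topic is the only anomaly in a two-type web. We do not claim that the model reproduces any particular experiment. Natural next questions are a formula for $\alpha$ on general hidden Markov webs, budgets comparable to the size of the topic, and the corresponding limits for the number of distinct relevant sites.

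## Appendix A. Missing Proofs

### A.1 Proof of Lemma 2

Choose a signal event $G$ with $Q(G)=0<P(G)$. Let $G'$ be the event that $G$ holds in the subtree of some page. Then $\mathbb P_i(G')=0$ for $i\in\mathcal B$. By irreducibility, $\mathbb P_i(G')\ge c>0$ for $i\in\mathcal T$.

On $\mathcal S$ there is a topic page at every depth $d$. So the conditional probability of $G'$, given the types to depth $d$ and the signals above it, is always at least $c$. Lévy's zero–one law gives $\mathcal S\subseteq G'$ almost surely.

Choose an integer $z$ with $\mathbb P(\mathrm{Bin}(z,\frac12)\le1)\le\delta/4$. Call a page *fertile* if it has infinitely many topic descendants. Choose $\ell$ so that, for every $i\in\mathcal T$,
$$\mathbb P_i(\text{fewer than }z\text{ fertile pages at depth }\ell\mid\mathcal S)\le\delta/4 .$$
Approximate $G'$ by a signal event $E_0$ of finite depth $k_0$, such that
$$\mathbb P_i(E_0)\le\tfrac12D^{-2\ell}\quad(i\in\mathcal B),\qquad\mathbb P_i(E_0\mid\mathcal S)\ge\tfrac12\quad(i\in\mathcal T).$$
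Let $E_{j+1}$ be the event that $E_j$ holds in the subtrees of at least two pages at depth $\ell$. The event $E_j$ has depth $k_0+j\ell$.

Given the types at depth $\ell$, these subtrees are independent. Hence $\varepsilon_j=\max_{i\in\mathcal B}\mathbb P_i(E_j)$ satisfies $\varepsilon_{j+1}\le D^{2\ell}\varepsilon_j^2$. This gives $\varepsilon_j\le2^{-2^j}$, which is at most $\delta D^{-k_0-j\ell}$ for large $j$.

Now condition also on which pages at depth $\ell$ are fertile. Their subtrees are independent and conditioned on survival. By induction, $\mathbb P_i(E_j^c\mid\mathcal S)\le\delta/2$ for all $j\ge1$ and $i\in\mathcal T$.

Finally, $E_j$ implies that $E_{j-r}$ holds at some page of depth $r\ell$. Therefore
$$\mathbb P_i(E_j\setminus\mathcal S)\le\mathbb P_i(\mathcal S^c,\text{ some topic page at depth }r\ell)+D^{r\ell}\varepsilon_{j-r}.$$
Take $r$ large and then $j$ large, so that this is at most $\delta/2$. Set $E=E_j$. ∎

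### A.2 Proof of Theorem 2

We prove the bound for selection rules, which gives $\alpha\le1-1/\kappa$, and then prove $\alpha\ge1-1/\kappa$. The other claims follow from Theorem 1.

**Upper bound.** Let $\kappa<\infty$ and $T\ge2$. Since $\psi(\kappa)\le1$ and $D\ge2$, the martingale $Z^{(n)}$ is bounded in $L^\kappa(Q)$. So it converges in $L^\kappa$ to $Z=dP/dQ$. Write $Z_v$ for the same function of the subtree at $v$.

For a page $v$ with parent $v'$, put
$$a_v=pL(Y_{v'})\prod_{w\text{ sibling of }v}(1-p+pZ_w).\tag{4}$$
Let $A_v$ be the product of these factors along the path to $v$, with $A=1$ at the seed. Under $Q$, the factors along a path are i.i.d. and independent of $Z_v$. They satisfy $\mathbb Ea=p$ and $D\,\mathbb Ea^\kappa=\psi(\kappa)$.

Conditioning on the types along the path gives, for every signal event $G$,
$$\mathbb P(G,\ v\text{ relevant})=\mathbb E_Q[\mathbf 1_GA_vZ_v],\qquad \mathbb P(G,\ v'\text{ relevant},\ v\text{ not})=\tfrac{1-p}p\,\mathbb E_Q[\mathbf 1_GA_v].$$
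The second identity implies $A_v\le Z/(1-p)$ almost surely, for every $v$ other than the seed. By the first, a selected set $\mathcal C$ has expected harvest $\mathbb E_Q\sum_{v\in\mathcal C}A_vZ_v$.

Let $B=T^{1/(\kappa-1)}$. The event $\{Z>B\}$ contributes at most
$$T\,P(Z>B)\le TB^{1-\kappa}\,\mathbb E_QZ^\kappa=O(1).$$
On its complement, every $\log A_v$ is at most $\bar w=\log(B/(1-p))=O(\log T)$.

Let $W_j$ be a random walk from $0$ whose step $\xi$ has the law given by
$$\mathbb E\,\phi(\xi)=D\,\mathbb E_Q[a^\kappa\phi(\log a);\,a>0]/\psi(\kappa).$$
The step is not identically zero. Otherwise $a\in\{0,1\}$, and then $\psi(\kappa)=D\,\mathbb Ea=m>1$. Define
$$U(\cdot)=\sum_{j\ge0}\mathbb P\big(W_j\in\cdot,\ \max_{i\le j}W_i\le\bar w\big).$$

We claim that $U$ gives mass $O(\log T)$ to every unit interval, uniformly. Split each path at its first maximum. Then $U$ is the convolution of two measures:

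- the renewal measure of the strict ascending ladder heights, restricted to $[0,\bar w]$;
- the occupation measure of the walk before it first becomes positive.

By duality, the second is the renewal measure of the weak descending ladder heights (Feller, 1971, Chapter XII). Both ladder laws may be defective, but neither is the unit mass at zero. So both renewal measures are uniformly bounded on unit intervals. This proves the claim.

Let $\mathcal N(x)$ be the number of pages with $A_vZ_v>x$ whose paths satisfy $\log A\le\bar w$ throughout. Changing measure along each path and using $\psi(\kappa)\le1$, we get
$$\mathbb E_Q\,\mathcal N(x)\le\mathbb E_Q\int e^{-\kappa y}\,\mathbf 1\{e^yZ>x\}\,U(dy)\le Cx^{-\kappa}\log T .$$
The last step sums over unit intervals above $\log(x/Z)$ and uses $\mathbb E_QZ^\kappa<\infty$. Since $|\mathcal C|\le T$, the event $\{Z\le B\}$ contributes at most
$$\int_0^\infty\min\{T,\,Cx^{-\kappa}\log T\}\,dx=O\big(T^{1-1/\kappa}(\log T)^{1/\kappa}\big).$$

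**Lower bound.** Fix $s\in(1,\kappa)$. The open sets $\{\psi_n>1\}$ increase and cover $[1,s]$. So there is an $n$ for which the convex function $\varphi=\log\psi_n$ is positive on $[1,s]$.

Put $\theta=\max\{0,-\varphi'(s)\}$. By convexity,
$$\gamma:=\inf_{t\ge1}\,[\varphi(t)+\theta(t-s)]>0.$$
Indeed, if $\theta=0$ the infimum is attained in $[1,s]$, and otherwise it equals $\varphi(s)$.

Define a block rule that fetches $k=j+n$ levels. For a page $v$ at depth $k$, form the first $j$ factors (4) along its path, with $Z^{(n)}$ in place of $Z$. They use only fetched signals. Call their product $\Pi_v$, and return $v$ if $\Pi_v\ge e^{-\theta j}$.

On the signals used, $p^n\Pi_v$ is the $Q$-density of the event that $v$ is relevant. So a relevant root has on average
$$g=D^kp^n\,\mathbb E_Q\big[\Pi_v;\ \Pi_v\ge e^{-\theta j}\big]=m^k\,\mathbb P(\xi_1+\dots+\xi_j\ge-\theta j)$$
relevant exits. Here the $\xi_i$ are i.i.d., with $\mathbb Ee^{(t-1)\xi}=\psi_n(t)/m$ for $t\ge1$.

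Cramér's theorem for half-lines (Dembo and Zeitouni, 1998, §2.2) states that
$$\tfrac1j\log\mathbb P(\xi_1+\dots+\xi_j\ge jx)\to\inf_{\eta\ge0}\,[\log\mathbb Ee^{\eta\xi}-\eta x].$$
Therefore $\frac1j\log g\to\gamma+\theta(s-1)>0$.

An irrelevant root has on average $D^kQ(\Pi_v\ge e^{-\theta j})$ exits. This is at most $\nu:=gp^{-n}e^{\theta j}$, and $\nu\ge g$. So generation $r$ has expected size at most $g^r+rD^k\nu^{r-1}$. As $j\to\infty$,
$$\frac{\log g}{\log\nu}\to\frac{\gamma+\theta(s-1)}{\gamma+\theta s}>1-\frac1s .$$
Lemma 1 gives $\alpha\ge1-1/s$. Let $s\uparrow\kappa$. ∎

### A.3 Proof of Theorem 3

**(a)** If $\Lambda>1$, then $\psi\ge\psi_0>1$ on $[1,2]$. By Theorem 2, $\kappa=\infty$. If $Dp^2\ge1$, then $\Lambda>1$, because $m>1$ and $\mathbb EL^s>1$ for $s>1$.

**(b)** Let $s$ attain $\Lambda$. Then $s>1$, since $m>1$. For $x,y\ge0$ and $1\le s\le2$, we have $(x+y)^s\le x^s+sx^{s-1}y+y^s$. So any $X\ge0$ with mean one satisfies
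$$\mathbb E(1-p+pX)^s\le(1-p)^{s-1}\big(1+(s-1)p\big)+p^s\mathbb EX^s\le1+p^s\mathbb EX^s .$$
Put $x_n=Dp^s\,\mathbb E(Z^{(n)})^s$. Then $x_0\le\Lambda$, and (3) gives $x_{n+1}\le\Lambda e^{x_n}$. Hence $x_n\le1$ for all $n$. The martingale is bounded in $L^s$, so $P\ll Q$.

**(c)** The second moments $y_n=\mathbb E(Z^{(n)})^2$ satisfy
$$y_{n+1}=c_2\big(1+p^2(y_n-1)\big)^D\le c_2e^{\lambda(y_n-1)}.$$
If $\lambda c_2\le e^{\lambda-1}$, induction gives $y_n\le1/\lambda$, so $P\ll Q$.

Otherwise, let $D\to\infty$. Then $y_n\to\bar y_n$, where
$$\bar y_{n+1}=c_2e^{\lambda(\bar y_n-1)}\ge\lambda c_2e^{1-\lambda}\,\bar y_n .$$
Thus $\bar y_n\to\infty$. Fix $n$ with $\lambda\bar y_{n+1}>1$, and note that $\psi_n(2)\to\lambda\bar y_{n+1}$.

If $\mathbb E(Z^{(j)})^3$ is bounded in $D$, then $\mathbb E(1-p+pZ^{(j)})^3=1+O(1/D)$, so $\mathbb E(Z^{(j+1)})^3$ is bounded too. By induction, $\psi_n(3)=O(Dp^3)\to0$.

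For large $D$ we therefore have $\psi_n(3)<1<\psi_n(2)$. Log-convexity forces $\psi_n>1$ on $[1,2]$, and so $\kappa=\infty$. ∎

### A.4 Proof of Theorem 4(b)

Let $h^*=\limsup H(T)/(qT)$. This is positive by Theorem 1, and at most $1$ because $\mathbb E[N_T;\mathcal S^c]=o(T)$ uniformly over crawlers. We show that Algorithm 2 has $\liminf N_T/T\ge h^*$ almost surely on $\mathcal S$. Fatou's lemma then gives $\mathbb EN_T\ge H(T)-o(T)$, which proves the claim.

Different threads fetch disjoint sets of pages. Indeed, the nearest marked page at or above any page fetched by a thread is that thread's start.

**A good plan exists.** Fix $\varepsilon>0$ and a small $\delta$. Take $(k,E)$ as in Step 1 of Theorem 1. Choose $\tau$ and an optimal deterministic $\tau$-fetch crawler $\mathcal A$ such that
$$H(\tau)\ge(qh^*-\delta)\tau,\qquad\mathbb E[N_\tau;\mathcal S^c]\le\delta\tau,\qquad3D^{2k}\le\delta\tau .$$
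First ignore drops.

- A relevant root yields on average at least $\frac12\mathbb E[N_\tau;E]\ge(qh^*-3\delta)\tau/2$ relevant pages.
- Its expected cost is at most $D^k+(q+\delta)\tau/2$.
- An irrelevant root has expected cost at most $D^k+\delta D^{-k}\tau/2$.

The marks below a new root have not yet been inspected by its thread. So the root is dropped with a conditional probability that tends to zero with its depth. In a thread that runs forever, only $o(n)$ of the first $n$ roots are dropped, and (2) still holds.

By the martingale strong law, these $n$ roots cost at most $R_n(q+5\delta)\tau/2+o(n)$. They yield at least $R_n(qh^*-3\delta)\tau/2-o(n)$ relevant pages. By (2), $R_n$ grows linearly. For small $\delta$, the thread's lower limiting harvest rate is therefore at least $h^*-\varepsilon$.

**Some thread with this plan runs forever.** Suppose such a thread starts at a relevant page of depth $d\ge2D^k$. Each of its relevant roots tosses heads, is not dropped, and has at least $u$ relevant exits with conditional probability at least $q/8$, by (1). Since $uq/8>1$, the thread runs forever with probability bounded below.

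On $\mathcal S$, depth $d$ has order $m^d$ relevant pages, by the Kesten–Stigum theorem. So the number of them that carry this plan's mark tends to infinity in probability. Their threads are conditionally independent. Hence, almost surely on $\mathcal S$, one of these threads runs forever. Call it the *good thread*.

**The scheduler keeps up.** There are $\lfloor\sqrt t\rfloor$ square rounds up to $t$, and at most $t^{1/4}$ open threads. So the good thread is advanced infinitely often.

Since $p<1$, the fraction of relevant breadth-first pages tends to zero almost surely. Their empirical signal law thus converges to $\mu_0$. The good thread's score is therefore eventually at least $\Delta(h^*-\varepsilon)-\varepsilon$.

Now apply Azuma's inequality and the Borel–Cantelli lemma. From some round $t_0$ on, every open thread with at least $\sqrt t$ fetches has a score within $\varepsilon$ of $\Delta$ times its harvest rate. Enlarging $t_0$ if necessary, any such thread that is chosen by its score has harvest rate at least
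$$h'=h^*-\varepsilon-2\varepsilon/\Delta .$$

At round $t$, consider for each thread the last round in which it was chosen by its score. Its fetches before that round have harvest rate at least $h'$, unless the round precedes $t_0$ or those fetches number fewer than $\sqrt t$. These exceptions cover at most $t_0+t^{3/4}$ fetches in total. The remaining thread fetches number at most $t^{1/4}+\sqrt t$.

So $t$ rounds collect at least $h't-o(t)$ distinct relevant pages, using at most $t+t^{1/4}$ fetches. Let $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 5

Put $\rho=M/n\le\frac12$. We generate the finite web as its links are exposed.

With probability $\rho$, a link is *rewired* to the seed of a fresh copy of the two-type web. Otherwise it leads to the corresponding child in the current copy. In both cases, its identity is then drawn uniformly among the pages of the resulting type.

If that identity has been seen before, the link is a *collision*, and the tree page is abandoned. Otherwise the new name is uniform among unused names and carries no information. This reproduces the finite web exactly. During $T$ fetches, each link collides with conditional probability at most $(DT+1)/M$.

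**Undetectable case.** Condition on the rewiring coins of the at most $DT$ exposed links, taken in order of exposure. The crawler then explores $J$ independent copies, with $\mathbb EJ\le1+DT\rho$.

For each link, it receives a hint saying whether the link collides, and with which page. In the reference scheme, each link collides with probability $1/(T+1)$, with a uniformly chosen seen page. If $X$ is the number of collisions, then
$$I\le D+\mathbb EX\cdot\ln\big((T+1)(DT+1)\big)=O\big(1+T^2\log T/M\big).$$
Lemma 3 and Jensen's inequality give the stated bound.

**Detectable case.** Run the testing rule for at most $n_0=\lfloor T/D^k\rfloor$ blocks, without refills. Abandon a block, with no exits, as soon as one of its links collides.

Given the past and the type of its root, a block differs from its tree version with probability $o(1)$. So a relevant root has at least $u$ relevant exits with probability at least $q/4$. Since $uq/4>1$, all $n_0$ blocks are run with probability at least some $c>0$.

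An irrelevant root has on average at most $\delta+o(1)\le\frac12$ exits. Let $R$ and $B$ count the relevant and irrelevant roots processed. Then $\mathbb EB\le D^k\,\mathbb ER+\frac12\mathbb EB$, and hence
$$\mathbb EN_T\ge\mathbb ER\ge\frac{\mathbb E(R+B)}{1+2D^k}\ge\frac{c\,n_0}{1+2D^k}=\Omega(T).\qquad∎$$
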